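# A Short Proof That Transformers Are Hard for Numerically-Branched Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Myrisiotis prove a lifting theorem for numerically-branched Word-RAM algorithms. These are deterministic machines with exact real operations $\{+,-,\times,/,\exp,\ln\}$, comparisons, and bit-reads whose level sets are countable unions of intervals. If no circuit with fewer than $s$ such operations agrees with $f$ on a nonempty open subset of an open region, then computing $f$ on that region takes worst-case time at least $s$. We prove this theorem at full strength by one extremal choice: a ball on which the machine has the fewest distinct executions has exactly one.

We also replace the longer argument that applies the theorem to transformers. The cubic Taylor term of a circuit of size $s$ is a sum of at most $2s$ products of linear forms. With Schönhage's inequality, this gives time at least $LH(N-1)^\omega/12$, for $N\ge3$, for exact evaluation in this model of the $L$-layer, $H$-head transformer of Saha, Xu, Ye, and Yu on $N+1$ tokens. Neither Baur–Strassen differentiation nor division elimination is used.

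## 1 Introduction

Fast matrix multiplication evaluates a transformer with $L$ layers, $H$ heads per layer, and length and embedding dimension $\Theta(N)$ in $LH\cdot N^{\omega+o(1)}$ operations. Saha et al. (2026) show that when $\omega>2$ this is essentially optimal for extended arithmetic circuits (eACs), which are straight-line programs over $\{+,-,\times,/,\exp,\ln\}$. They ask whether the bound holds for the Word-RAM.

Lin & Myrisiotis (2026) answer this for machines that compute exactly on reals and branch on comparisons and bit-reads. Their main theorem turns a circuit bound valid on every open set into a time bound. They then verify its hypothesis for the transformer through a series of circuit transformations. We simplify both the proof of the theorem and the verification, using none of their lemmas.

### 1.1 Our Results

**The Model.** We work in the model of Lin and Myrisiotis, recalled in Definition 3.1. A deterministic word machine directs exact arithmetic on real cells. It learns about those cells through comparisons and through maps $\chi:\mathbb R\to\{0,1\}^w$ whose level sets are countable unions of intervals.

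**The Theorem.** The statement is their Theorem 3.3.

**Theorem 1.1** (Lifting, informal; Theorem 3.2). *Let $f$ be any function on a nonempty open set $P$. If no eAC with fewer than $s$ gates computes $f$ on a nonempty open subset of $P$, then numerically-branched algorithms with bit-reading need worst-case time at least $s$ to compute $f$ on $P$.*

**Consequences.** We obtain their applications with explicit constants.

**Corollary 1.2** (Informal; Corollaries 4.3 and 4.4). *Let $N\ge3$. In this model, exact evaluation of the transformer of Saha et al., with tokens and attention weights as input, takes time at least $LH(N-1)^\omega/12$. Exact multiplication of $N\times N$ real matrices takes time at least $N^\omega/12$.*

The transformer bound covers their sigmoid, gated-linear-unit, and ReLU variants under the parameter conditions in Section 4.4.

### 1.2 Our Techniques

Lin and Myrisiotis construct a nested sequence of balls, one for each comparison or bit-read, and maintain an invariant along it. They treat the two kinds of operation separately, and each kind has a degenerate case.

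We choose a ball with the fewest distinct executions and examine one operation, the first at which those executions disagree. The value tested there is automatically nonconstant, so the degenerate cases never arise. Comparisons and bit-reads are handled together, since both are locally constant outside a countable set. The two proofs share the reading of an execution as a circuit and the use of the intermediate value theorem.

The larger saving is in the application. The earlier proof differentiates two readouts by the method of Baur & Strassen (1983), takes logarithms, removes the nonpolynomial gates, specializes auxiliary variables, and passes from circuit size to tensor rank. Sigmoid perceptrons need an additional induction that inverts the layers, and the case $\omega=2$ needs a separate argument. We instead bound the rank of one cubic Taylor term and observe that, in suitable coordinates, this term contains $LH$ independent matrix products.

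### 1.3 Other Related Work

Decomposing the input space by computation path goes back at least to Blum et al. (1989). For rational operations and comparisons, Calvert et al. (2011, Lemma 2.1) show that a halting path is constant near an input that is algebraically independent over the machine constants. Chen (2026, Section 4.1) fixes a path by avoiding the zeros of finitely many polynomials. These arguments use the rationality of the tested values and do not cover $\exp$ and $\ln$.

Strassen (1973) expands a circuit in power series and expresses its quadratic terms through products of the linear parts of operands. Lemma 4.1 adapts his idea by using the ideal that those products generate. For rational circuits, a rank bound of this kind follows classically from his argument combined with Baur–Strassen differentiation; Chen (2026, Section 4.4) is a recent use of that combination. The hard transformer instance, and the appeal to Schönhage (1981) for it, are due to Saha et al. (2026).

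### 1.4 Discussion

The lifting proof uses continuity of the gates, the intermediate value theorem, and the uncountability of an interval. It needs no Baire category theorem, measure theory, or analyticity. The applications import two classical results, both also used by Lin and Myrisiotis: Schönhage's inequality and the identity theorem.

### 1.5 Open Problems

All bounds here concern exact evaluation on real inputs. The questions of Lin and Myrisiotis about approximation and finite grids are not addressed, since in neither setting must the machine's circuit have the same Taylor coefficients as the target.

### 1.6 Paper Organization

Section 2 recalls circuits and the transformer instance. Section 3 proves the lifting theorem and needs only Definition 2.1 and the sentence after it. Section 4 proves the applications, and Section 5 concludes. Appendix A states the two imported results.

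## 2 Preliminaries

Write $[q]=\{1,\dots,q\}$, and let $\omega$ be the exponent of matrix multiplication over $\mathbb R$. The input dimensions, and with them the word size $w$, are fixed throughout each proof.

**Definition 2.1** (Extended arithmetic circuit). An *eAC* of size $s$ is a sequence of $s$ gates, each applying one of $+,-,\times,/,\exp,\ln$ to inputs, real constants, or earlier gates. Inputs, constants, and gates are its *wires*. Its *domain* consists of the inputs at which all denominators are nonzero and all arguments of $\ln$ are positive. It *computes $f$ on $U$* if $U$ lies in its domain and designated wires equal the coordinates of $f$ on $U$.

Each operation is real-analytic on an open set, so the domain is open and every wire is real-analytic, in particular continuous, on it.

**Definition 2.2** (Transformer). Let $m=2N+3$. A head with weights $W_Q,W_K,W_V\in\mathbb R^{m\times m}$ maps $X\in\mathbb R^{(N+1)\times m}$ to
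$$\operatorname{softmax}\big(XW_Q(XW_K)^\top\big)\,XW_V,$$
with softmax taken row by row. A layer adds the outputs of its $H$ heads to $X$ and then applies a perceptron to each row.

For $\sigma:\mathbb R\to\mathbb R$, let $T_\sigma$ be an $L$-layer transformer whose perceptrons act entrywise, by $\sigma$ on the first $N+1$ coordinates and by a function fixing $0$ and $1$ on the others. Its inputs are the token matrix and the attention weights. With identity perceptrons this is the transformer $T$ of Saha et al., and $\sigma=\mathrm{id}$.

The following instance follows Saha et al. (2026, Lemmas 5.2–5.3). Put $r=LH$ and number the heads by $k\in[r]$. The free variables are $A_k,B_k,C_k\in\mathbb R^{N\times N}$ and $D_k\in\mathbb R^N$. Set
$$M_k=A_kB_k^\top+C_k,\qquad S_{ki}=\sum_{j=1}^N\exp(M_k[i,j]),\qquad S=(S_{ki})\in(0,\infty)^{r\times N}.$$

The token matrix has $I_{N+1}$ in columns $N+2,\dots,2N+2$ and zeros elsewhere. The weights of head $k$ vanish outside rows $N+2,\dots,2N+2$. In those rows they are, respectively,
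$$Q_k=\begin{pmatrix}A_k&C_k\\0&0\end{pmatrix},\qquad K_k=\begin{pmatrix}B_k&I_N\\0&0\end{pmatrix},\qquad V_k=\begin{pmatrix}\mathbf 1_N&0\\0&D_k^\top\end{pmatrix},$$
padded on the right with zeros, where $\mathbf 1_N$ is a column of ones. Let $\zeta$ map the free variables to this input. It puts each variable in exactly one slot and constants in all other slots.

**Lemma 2.3** (After Saha et al.). *For $i\in[N]$, output entry $(i,1)$ of $T_\sigma\circ\zeta$ is $y_i^{(L)}$, where*
$$y_i^{(0)}=0,\qquad y_i^{(\ell)}=\sigma\Big(y_i^{(\ell-1)}+\sum_{k\text{ in layer }\ell}\frac{S_{ki}}{1+S_{ki}}\Big).\tag{1}$$

*Proof.* While the identity block is intact, head $k$ has queries $Q_k$, keys $K_k$, and values $V_k$, so it writes only to the first $N+1$ columns. The perceptrons also preserve the block, which therefore survives every layer. Row $i$ of $Q_kK_k^\top$ is $(M_k[i,1],\dots,M_k[i,N],0)$. Hence head $k$ contributes $S_{ki}/(1+S_{ki})$ to entry $(i,1)$. □

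## 3 The Lifting Theorem

### 3.1 The Numerically-Branched Model

**Definition 3.1** (After Lin & Myrisiotis, 2026, Definitions 3.1–3.2). A *numerically-branched algorithm with bit-reading* is a deterministic Word-RAM with a second memory of real cells.

1. The initial word memory does not depend on the input values. Word cells support all Word-RAM instructions, and they alone determine control flow and addresses.
2. A real cell initially holds an input coordinate or a constant. It may be overwritten by a copy of a real cell, by an eAC operation on real cells and constants, or by a constant selected by a word.
3. Real values affect word memory only through *queries*. A query is either a comparison ($<$, $\le$, or $=$) of real cells or constants, or a bit-read $\chi(v)$ of a real cell. Each bit-read uses a fixed map $\chi:\mathbb R\to\{0,1\}^w$ whose level sets are countable unions of intervals.

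Every instruction takes one step. The algorithm *computes $f$ on $P$* if, on each $z\in P$, it attempts no undefined operation and halts with $f(z)$ in its designated output cells.

The *transcript* of a run is its sequence of query answers. We use two immediate properties of the model.

**(a) The answers determine the circuit.** Runs that have received the same answers so far have the same word memory. Up to the next query or halt, they therefore execute the same instructions with the same addresses and constants. Their real cells hold wires of one eAC, which has a gate for each arithmetic operation on reals.

**(b) Each query returns $\chi(v)$ for a map $\chi$ that is constant near every real outside a countable set $E$.** For a comparison, take $v$ to be the difference of the operands and $E=\{0\}$. For a bit-read, take $E$ to be the set of endpoints of the intervals making up the level sets.

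### 3.2 The Theorem

**Theorem 3.2** (Lifting, restatement of Theorem 1.1). *Let $P\subseteq\mathbb R^d$ be nonempty and open, let $f:P\to\mathbb R^{d'}$ be any function, and let $s>0$. Suppose that every eAC computing $f$ on a nonempty open subset of $P$ has size at least $s$. Then every numerically-branched algorithm with bit-reading that computes $f$ on $P$ has worst-case time at least $s$.*

*Proof.* We may assume that the worst-case time $t$ on $P$ is finite. Each query has finitely many possible answers, so finitely many transcripts occur on $P$. Choose a nonempty open ball $W\subseteq P$ on which the fewest occur.

Suppose that more than one occurs, and consider the first query at which the runs on $W$ disagree. By (a), it returns $\chi(v)$ for a single continuous function $v$ on $W$. Since the answers differ, $v$ is nonconstant, so $v(W)$ is an uncountable interval. Thus $v(z)\notin E$ for some $z\in W$. By (b), this query has only one answer on a small ball about $z$ inside $W$. That ball has fewer transcripts than $W$, a contradiction.

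So $W$ has one transcript. By (a), an eAC of size at most $t$ computes $f$ on $W$, and hence $t\ge s$. □

## 4 From Cubic Terms to Transformer Evaluation

It remains to verify the hypothesis of Theorem 3.2 for the targets of interest. For a power series in three groups of variables $a,b,c$, the *trilinear part* consists of the monomials of degree exactly one in each group. Its *rank* is the least number of products $\alpha(a)\beta(b)\gamma(c)$ of real linear forms that sum to it. The form of $r$ independent $n\times n$ matrix products is
$$\mu_{r,n}=\sum_{k=1}^r\sum_{i,j=1}^n c_k[i,j]\,(a_kb_k^\top)[i,j].$$

### 4.1 The Cubic Term of a Circuit

**Lemma 4.1.** *Consider an eAC of size $s$ and an affine map $\xi$ of $x=(a,b,c)$ with $\xi(0)$ in the circuit's domain. Let $F(x)=\sum_j\lambda_j(x)\,g_j(\xi(x))$, where the $g_j$ are wires and the $\lambda_j$ are affine functions. Then the trilinear part of the Taylor series of $F$ at $0$ has rank at most $12s$.*

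*Proof.* Write each division as a reciprocal followed by a product. There are now at most $2s$ gates. Each is a sum, a difference, a product, or an analytic function $\varphi$ of one operand. Identify each wire $u$ with the Taylor series of $u\circ\xi$, and write $u_0$ and $u_1$ for its constant and linear parts.

Assign the quadratic form $u_1v_1$ to each product gate $uv$, and $u_1^2$ to each gate $\varphi(u)$. Call these forms $q_1,\dots,q_p$, where $p\le2s$, and work modulo the ideal they generate in $\mathbb R[[x]]$.

Every wire satisfies $u\equiv u_0+u_1$. This is true of inputs and constants and is preserved by sums and differences. For the other gates, induction gives
$$uv\equiv(u_0+u_1)(v_0+v_1)\equiv u_0v_0+u_0v_1+v_0u_1$$
and, with some power series $h$,
$$\varphi(u)=\varphi(u_0)+\varphi'(u_0)(u-u_0)+(u-u_0)^2h\equiv\varphi(u_0)+\varphi'(u_0)u_1.$$

Consequently $F$ is a polynomial of degree at most two plus $\sum_{t=1}^p h^{(t)}q_t$, for some power series $h^{(t)}$. Its cubic part is $\sum_t h^{(t)}_1q_t$, a sum of at most $2s$ products of three linear forms. The trilinear part of each product has rank at most six, with one term for each way to match the three factors to the three groups. □

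### 4.2 Finding All Heads at One Point

**Lemma 4.2.** *Let $N\ge3$. Let $G$ be real-analytic on $(0,\infty)^{r\times N}$, with no first partial derivative identically zero. Suppose that an eAC of size $s$ on the variables $(A_k,B_k,C_k,D_k)_{k\in[r]}$ has wires whose sum is $G(S)$ on a nonempty open subset $U$ of its domain. Then $s\ge r(N-1)^\omega/12$.*

*Proof.* Adding $\theta$ to every entry in row $i$ of $C_k$ multiplies $S_{ki}$ by $e^\theta$ and changes no other row sum. Hence $S(U)$ is open. By Theorem A.2, each first partial derivative of $G$ is nonzero on a dense open set. We can therefore fix a point of $U$ at which all the numbers $G_{ki}=\partial G/\partial S_{ki}$ are nonzero. From now on $A_k,B_k,C_k,D_k,M_k,S$ denote the values at this point, and $e_{kij}=\exp(M_k[i,j])>0$.

Put $n=N-1$. Let $a_k,b_k,c_k$ be $N\times N$ matrices with independent variables in their upper-left $n\times n$ blocks. Their other entries are zero, except that the last column of $c_k$ is determined by
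$$\sum_{j=1}^Ne_{kij}\,c_k[i,j]=0\qquad(i\in[N]).\tag{2}$$
Define the affine map
$$\xi(a,b,c)=\big(A_k+a_k,\;\;B_k+b_k,\;\;C_k+c_k-a_kB_k^\top-A_kb_k^\top,\;\;D_k\big)_{k\in[r]}.$$
It changes $M_k$ to $M_k+c_k+a_kb_k^\top$, so it changes $S_{ki}$ by
$$\Delta_{ki}=\sum_{j=1}^Ne_{kij}\Big(\exp\big(c_k[i,j]+(a_kb_k^\top)[i,j]\big)-1\Big).$$

By (2), $\Delta_{ki}$ has no terms of degree below two. Therefore
$$G(S+\Delta)=G(S)+\sum_{k,i}G_{ki}\Delta_{ki}+(\text{terms of degree at least four}).$$
Only the square term of each exponential series contributes trilinear monomials. Since the last row and column of $a_kb_k^\top$ vanish, the trilinear part of $G(S+\Delta)$ is
$$\sum_{k=1}^r\sum_{i,j=1}^nG_{ki}\,e_{kij}\,c_k[i,j]\,(a_kb_k^\top)[i,j].$$
The coefficients $G_{ki}e_{kij}$ are nonzero, so rescaling the $c$-variables turns this form into $\mu_{r,n}$. Lemma 4.1 and Theorem A.1 give $12s\ge\operatorname{rank}\mu_{r,n}\ge rn^\omega$. □

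### 4.3 The Machine Lower Bound

**Corollary 4.3.** *Let $N\ge3$, and let $\sigma:\mathbb R\to\mathbb R$ be real-analytic and injective, for example the identity. Every numerically-branched algorithm with bit-reading that computes $T_\sigma$ has worst-case time at least*
$$LH\,(N-1)^\omega/12.$$
*The same bound holds for computing $T_\sigma\circ\zeta$ on any nonempty open set.*

*Proof.* By (1), the sum $\sum_iy_i^{(L)}$ of output entries is a real-analytic function $G(S)$. As a function of a single $S_{ki}$, it is a composition of $u\mapsto u/(1+u)$, translations, and copies of $\sigma$. It is thus injective in each variable, so no first partial derivative vanishes identically. Lemma 4.2 and Theorem 3.2 give the bound for $T_\sigma\circ\zeta$ on any nonempty open set.

An algorithm for $T_\sigma$ computes $T_\sigma\circ\zeta$ in the same time once the constant slots of $\zeta$ are treated as initial constants. □

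### 4.4 Other Perceptrons and Matrix Multiplication

Corollary 4.3 covers the variants in Lin & Myrisiotis (2026, Corollaries C.5–C.6).

- Their sigmoid-type transformers have the form $T_\sigma$ with $\sigma$ real-analytic and injective. Their further assumptions, that $\sigma$, $\sigma^{-1}$, and the derivative admit small circuits, are not needed.
- Their gated linear units have weights that make the perceptron the identity, so the target is $T$.
- Their ReLU perceptrons $x\mapsto W_2\operatorname{ReLU}(W_1x+b_1)+b_2$ satisfy $W_2W_1=I$ and $W_2b_1+b_2=0$, and all pre-activations are positive on a nonempty open set of instances. On that set the target equals $T\circ\zeta$.

**Corollary 4.4.** *For $N\ge2$, every numerically-branched algorithm with bit-reading that multiplies $N\times N$ real matrices has worst-case time at least $N^\omega/12$.*

*Proof.* Suppose that an eAC of size $s$ computes the product near $(A,B)$. Apply Lemma 4.1 with $\xi(a,b,c)=(A+a,B+b^\top)$ and
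$$F=\sum_{i,j}c[i,j]\,\big((A+a)(B+b^\top)\big)[i,j].$$
The trilinear part of $F$ is $\mu_{1,N}$, so $12s\ge N^\omega$ by Theorem A.1. Theorem 3.2 completes the proof. □

## 5 Conclusion

A numerically-branched machine with bounded running time is a single circuit on any ball that minimizes its number of transcripts. This proves the lifting theorem. For the transformer of Saha et al., one cubic Taylor term of that circuit already contains an independent matrix product for every head, which gives the time bound.

## AI Use Statement

The proofs and text were produced by Claude (Anthropic). They have not been formally verified.

## A Imported Results

These two results are used only in Section 4.

**Theorem A.1** (Asymptotic sum inequality for equal square blocks; Schönhage, 1981). *For all $r\ge1$ and $n\ge2$, the form $\mu_{r,n}$ has rank at least $rn^\omega$.*

**Theorem A.2** (Identity theorem; see Krantz & Parks, 2002). *A real-analytic function on a connected open subset of $\mathbb R^d$ is either identically zero or nonzero on a dense open subset of its domain.*
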